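# A Decomposition Method with Certified Radii for Constrained Piecewise Smooth Optimization with Nonisolated Solutions

Claude

*Autonomous unpublished manuscript*

Nonconvex programs with a piecewise $C^2$ objective and $C^2$ inequality constraints are studied under one structural hypothesis: the larger of the objective gap and the constraint violation grows quadratically with the distance to the solution set. The objective may be any continuous selection of its pieces, and solutions need not be isolated. Neither a constraint qualification nor strict complementarity is imposed. Given a lower bound on the growth constant and a sufficiently small bound on the initial error, the proposed algorithm converges to a solution and computes error bounds that decrease Q-superlinearly. The iterates themselves converge Q-superlinearly if the solution is isolated or the chosen penalty parameter is exact. An iteration uses the derivatives of all pieces and constraints at one point, and a number of objective values that is polynomial when either the dimension or the number of pieces is fixed. Its subproblems are nonconvex semialgebraic problems, which must be solved globally. A lower bound on the number of evaluations is also proved.

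## 1. Introduction

We study the nonconvex program

$$\min\ f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j\in J, \tag{1}$$

where $J$ is finite, the $g_j$ are of class $C^2$, and $f$ is piecewise $C^2$. This means that $f$ is continuous and that $f(x)\in\{f_0(x),\dots,f_m(x)\}$ for all $x\in\mathbb R^n$, with *structure functions* $f_i$ of class $C^2$.

Lu, Wang, Pang, and Li [1] treated (1) by the $\mathcal{VU}$-decomposition of [2, 3]. Their main result [1, Theorem 11] gives local Q-superlinear convergence to a solution $\bar x$. It needs linear independence of the active gradient differences and constraint gradients, strict complementarity, and a positive definite $\mathcal U$-Hessian. Its algorithm is conceptual, since it uses the active sets, the subspaces, and the Hessian at $\bar x$. The implementable version in [1] is presented as a heuristic.

Later work has relaxed such hypotheses for particular classes. Lewis and Wylie [4] treat regular strongly convex max functions. Charisopoulos and Davis [5] treat sharp problems with known optimal value. The closest result is due to Gebken and Ulbrich [6, 7]. They obtain R-superlinear convergence of serious steps for an unconstrained maximum of $C^{p+1}$ functions with growth of order $p$ at a unique minimizer. For general piecewise $C^2$ functions, Lewis and Pirani [8] use quadratic growth and a regularity property of the gradients to verify a condition related to linear convergence. For smooth programs, Anitescu [9] obtains superlinear convergence from quadratic growth at an isolated solution and the Mangasarian–Fromovitz condition. Nonisolated solutions are handled under error bounds, for example on every branch of a piecewise smooth equation [10] or on a proximal residual [11].

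Our aim is to solve (1) superlinearly when the only structural hypothesis is

$$\max\{f(x)-f^*,\ 0,\ \max_j g_j(x)\}\ \ge\ c\,\operatorname{dist}(x,S)^2$$

near a point of the solution set $S$, where $f^*$ is the locally optimal value. The algorithm is not told how the structure functions are glued together. It is given a lower bound on $c$ and a sufficiently small bound $R_0$ on the initial distance to $S$. Theorem 10 establishes the following.

* The iterates converge to a point of $S$, with computed error bounds $R_k$ satisfying $R_{k+1}=o(R_k)$.
* The iterates converge Q-superlinearly if the solution is isolated, or if the penalty function is exact for the chosen parameter. The first case contains every problem covered by [1, Theorem 11].
* The admissible size of $R_0$ is explicit. It does not depend on the angles between gradients or on how close the inactive pieces and constraints are to being active.

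The same proof covers $C^p$ data with growth of order $p$. Compared with [6], the theorem admits constraints, nonisolated solutions, and selections that are not maxima, and it needs one derivative less. On the other hand, [6] allows infinitely many pieces and asks only for derivatives of an active one. We use derivatives of inactive pieces too; for software supplying such gradients, see [12]. Theorem 15 shows that no deterministic method restricted to active pieces has a uniform guarantee like ours. As in [6], the subproblems are nonconvex, and we bound evaluations rather than arithmetic cost.

Several ingredients have precedents. Minimizing Taylor-like models is standard [6, 13]. The fact that a selection can change pieces only where pieces coincide underlies [14, 15]. Our sampling rule borrows from topological persistence [16]. The samples are counted by the critical point method [17], and the bound for few quadratics is in the spirit of [18]. Adapting to an unknown error by testing many scales recalls Lepski's method [19].

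Section 2 discusses the growth condition and builds a model of $f$ from finitely many values. Section 3 states the algorithm and proves the convergence theorem. Section 4 gives examples and the lower bound.

## 2. The Decomposition Results

### 2.1. The Growth Condition

Fix an integer $p\ge1$ and let all $f_i$ and $g_j$ be of class $C^p$. Program (1) corresponds to $p=2$. The closed Euclidean ball with center $x$ and radius $r$ is written $B(x,r)$. Let $\bar x$ be a local solution, and put $f^*=f(\bar x)$ and

$$G(y)=\max\{0,\max_{j\in J}g_j(y)\},\qquad S=\{y\mid G(y)=0,\ f(y)=f^*\},\qquad d(y)=\operatorname{dist}(y,S).$$

**Assumption 1.** There are a closed ball $\Omega$ containing $\bar x$ and a constant $c>0$ such that

$$\max\{f(y)-f^*,G(y)\}\ge c\,d(y)^p\qquad\text{for all }y\in\Omega. \tag{2}$$

Let $\mathcal T_xh$ be the Taylor polynomial of degree $p$ of $h$ at $x$. Let $\omega(r)$ be the least nonnegative number such that

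$$|h(y)-\mathcal T_xh(y)|\le\omega(r)\|y-x\|^p \tag{3}$$

whenever $h$ is one of the $f_i$ or $g_j$, $x,y\in\Omega$, and $\|y-x\|\le r$. The function $\omega$ is nondecreasing and tends to $0$ with $r$. If the $p$th derivatives are Lipschitz on $\Omega$, then $\omega(r)=O(r)$. The iteration below does not use $\omega$.

**Remark 1.** Suppose that each $y$ near $\bar x$ lies within $CG(y)$ of a feasible point $y'$, as happens under the Mangasarian–Fromovitz condition. Suppose also that $f-f^*\ge c_0d^p$ at feasible points near $\bar x$. The function $f$ has a local Lipschitz constant $L$ [20], so

$$c_0d(y')^p\le f(y)-f^*+LCG(y),\qquad d(y)\le d(y')+CG(y).$$

Hence, on a small ball around $\bar x$, (2) holds and $f+\rho G\ge f^*$ for every $\rho\ge LC$.

The hypotheses of [1, Theorem 11], written in terms of multipliers by means of [1, Theorems 4 and 9], are those of the next proposition.

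**Proposition 2.** *Let $p=2$. Let $I(\bar x)\ni0$ and $J(\bar x)$ index the active structure functions and constraints at the local solution $\bar x$. Suppose that:*

*(a) the vectors $\nabla f_i(\bar x)-\nabla f_0(\bar x)$, $0\ne i\in I(\bar x)$, and $\nabla g_j(\bar x)$, $j\in J(\bar x)$, are linearly independent;*

*(b) the gradient of $\mathcal L=\sum_{I(\bar x)}\alpha_if_i+\sum_{J(\bar x)}\beta_jg_j$ vanishes at $\bar x$ for some $\alpha_i,\beta_j>0$ with $\sum\alpha_i=1$;*

*(c) $\nabla^2\mathcal L(\bar x)$ is positive definite on the orthogonal complement $\mathcal U$ of the vectors in (a).*

*Then $f=\max_{i\in I(\bar x)}f_i$ near $\bar x$, and Assumption 1 holds on a ball $\Omega$ centered at $\bar x$ with $S\cap\Omega=\{\bar x\}$.*

*Proof.* Near $\bar x$ only indices in $I(\bar x)$ are selected. By (a), the active functions $f_i-f_0$ and $g_j$ extend to a $C^2$ chart centered at $\bar x$ whose image is a cube. Fix a strict ordering of the active $f_i$. The set on which it holds is nonempty and convex in the chart. Hence $f$ equals a single $f_i$ on this set and on its closure.

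Let $E$ be the set of indices ranked above $i$, and suppose $E\ne\emptyset$. Define a curve $y(t)$ by $f_a-f_i=t$ for $a\in E$ and $f_a=f_i$ for the other active indices, with all remaining chart coordinates zero. For small $t>0$ it is feasible and lies in that closure. By (b),

$$f(y(t))=\mathcal L(y(t))-t\sum_{a\in E}\alpha_a=f^*-t\sum_{a\in E}\alpha_a+O(t^2)<f^*.$$

This contradicts local optimality. So $f$ is the maximum of its active pieces.

Suppose next that $\max\{f-f^*,G\}\ge c\|\cdot-\bar x\|^2$ fails for every $c>0$ on every neighborhood. Then there are $y_k=\bar x+t_ku_k$, with $t_k\downarrow0$ and unit vectors $u_k\to u$, such that $f_i(y_k)-f^*\le o(t_k^2)$ and $g_j(y_k)\le o(t_k^2)$ for all active indices. All active gradients therefore have nonpositive inner product with $u$. By (b) these products vanish, so $u\in\mathcal U$. But $\mathcal L(y_k)-f^*\le o(t_k^2)$ gives $u^T\nabla^2\mathcal L(\bar x)u\le0$, contrary to (c). □

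### 2.2. Decomposition of the Space above a Ball

Fix $B(x,R)\subset\Omega$ and put $q_i=\mathcal T_xf_i$. Define

$$X=\{(y,t)\in\mathbb R^n\times\mathbb R\mid 0<\|y-x\|\le R\},\qquad e(y,t)=\min\Big\{1,\ \min_i\frac{|t-q_i(y)|}{\|y-x\|^p}\Big\}.$$

By (3), the graph of $f$ avoids the set $\{e>\omega(R)\}$. One value of $f$ therefore decides whether a whole component of this set lies above or below the graph. Since $\omega(R)$ is unknown, we need samples that work for all levels of $e$ at once.

**Definition 3.** Let $\zeta,\zeta'\in X$ with $e(\zeta)>0$. The point $\zeta'$ *serves* $\zeta$ if both lie in one connected component of $\{e\ge e(\zeta)/4\}$.

**Algorithm 4** (decomposition subroutine). Put $Y_1=\{e>0\}$. For $a=1,2,\dots$, as long as $Y_a\neq\emptyset$, choose $\zeta_a=(y_a,t_a)\in Y_a$ with $e(\zeta_a)\ge\frac12\sup_{Y_a}e$. Let $X_a$ be the set of points of $Y_a$ served by $\zeta_a$, and put $Y_{a+1}=Y_a\setminus X_a$.

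We use two forms of Bézout's theorem [17, 21]. A system of $r$ polynomial equations of degree at most $D$ in $r$ unknowns has at most $D^r$ nonsingular solutions. Suppose further that the unknowns form two groups of sizes $n_1,n_2$, and that the $i$th equation has degrees at most $(a_i,b_i)$ in these groups. Then the number of nonsingular solutions is at most the coefficient of $\alpha^{n_1}\beta^{n_2}$ in $\prod_i(a_i\alpha+b_i\beta)$.

**Lemma 5.** *Algorithm 4 stops after choosing at most $N=N(n,m,p)$ points, where*

$$N\le\big((2p+1)^2(2m+8)\big)^{n+2},\qquad\text{and also}\quad N\le(16n+4)^{m+8}\ \text{ if }p=2. \tag{4}$$

*Proof.* Consider any finite initial part of the run. Put $e_a=e(\zeta_a)$, and let $C_a$ be the component of $\{e\ge e_a/2\}$ containing $\zeta_a$.

These sets are pairwise disjoint. Indeed, for $a<a'$ we have $\zeta_{a'}\in Y_a\setminus X_a$ and $e_{a'}\le2e_a$. If $C_a$ met $C_{a'}$, their union would be a connected subset of $\{e\ge e_{a'}/4\}$, and $\zeta_a$ would serve $\zeta_{a'}$.

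We attach a critical point to each $C_a$. Let $\nu=1$ if $p$ is even and $\nu=2$ otherwise. For $\tau>0$, let $\mathcal H$ be the following list of $2m+7$ polynomials in $\xi=(y,t,s)\in\mathbb R^{n+2}$:

$$\big(\pm(t-q_i(y))\big)^\nu-s\|y-x\|^{\nu p}\quad(0\le i\le m),$$
$$R^2-\|y-x\|^2,\qquad \|y-x\|^2-\tau^2,\qquad 1\pm\tau t,\qquad 1-s.$$

Each $t-q_i(y)$ has constant sign on $C_a$. Let $\mathcal H_a$ consist of the $m+1$ polynomials with these signs and the last five.

Moving $y_a$ slightly toward $x$ gives a point $\zeta_a'\in C_a$ in the interior of $X$ with $e(\zeta'_a)>e_a/2$. Choose $s_a$ strictly between $(e_a/2)^\nu$ and $e(\zeta_a')^\nu$. Fix $\tau$ so small that, for every $a$, all members of $\mathcal H_a$ are positive at $(\zeta_a',s_a)$. For small positive numbers $\gamma_h$, $h\in\mathcal H$, put

$$D_a=\{\xi\mid h(\xi)\ge\gamma_h\ \text{for }h\in\mathcal H_a\},\qquad K_a=\{(\zeta,s)\in D_a\mid \zeta\in C_a,\ s\ge(e_a/2)^\nu\}.$$

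Every $(\zeta,s)\in D_a$ has $\zeta$ in the interior of $X$ and $s<e(\zeta)^\nu$. The set $K_a$ is compact, is bounded independently of $\gamma$, and contains $(\zeta_a',s_a)$.

Let $b\in\mathbb R^{n+2}$ be close to $(0,\dots,0,1)$, and let $\xi_a=(\zeta,s)$ maximize $\langle b,\cdot\rangle$ on $K_a$. Comparison with $(\zeta_a',s_a)$ shows that $s>(e_a/2)^\nu$. Thus $e(\zeta)>e_a/2$, and a ball around $\zeta$ lies in $C_a$. It follows that $\xi_a$ is a local maximizer on $D_a$. The points $\xi_a$ are distinct because the $C_a$ are disjoint.

By Sard's theorem we may choose $(b,\gamma)$ so that, for every sublist $E$ of $\mathcal H$, the vector $(\gamma_h)_{h\in E}$ is a regular value of $(h)_{h\in E}$ and all real solutions $(\xi,\mu)$ of

$$\sum_{h\in E}\mu_h\nabla h(\xi)=b,\qquad h(\xi)=\gamma_h\quad(h\in E) \tag{5}$$

are nonsingular. Let $E\subset\mathcal H_a$ be the sublist active at $\xi_a$. Its gradients at $\xi_a$ are independent, so $|E|\le\min\{n+2,m+6\}$, and $\xi_a$ extends to a solution of (5). There are at most $(2m+8)^{n+2}$ such sublists. Each system (5) has at most $2n+4$ equations, of degree at most $2p+1$. This proves the first bound, and hence termination.

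For $p=2$, group the unknowns as $y$ and $(t,s,\mu)$, and put $r=|E|$. The $n$ equations of (5) that involve derivatives in $y$ have degrees at most $(1,2)$. The other $r+2$ have degrees at most $(2,1)$. The number of nonsingular solutions is therefore at most

$$\sum_i\binom ni\binom{r+2}i4^i\le(4n+1)^{r+2}\le(4n+1)^{m+8}.$$

Summing over at most $2^{2m+7}$ sublists gives the second bound. □

### 2.3. The Model Function and Its Properties

Evaluate $f$ at the points $y_a$. On $X_a$ put $\chi=1$ if $t_a<f(y_a)$, and $\chi=0$ otherwise. Put $\chi=0$ where $e=0$. For $y\in B(x,R)\setminus\{x\}$, sort the numbers $q_i(y)$ as $q_{(0)}\le\dots\le q_{(m)}$ and set

$$\varphi_0(y)=q_{(0)}+\sum_{i=1}^m\chi\Big(y,\frac{q_{(i-1)}+q_{(i)}}2\Big)\,\big(q_{(i)}-q_{(i-1)}\big). \tag{6}$$

Let $\varphi$ be the lower semicontinuous hull of $\varphi_0$ on $B(x,R)$, and let $\psi=\max\{0,\max_j\mathcal T_xg_j\}$. We call $(\varphi,\psi)$ the *model pair* with center $x$ and radius $R$.

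**Theorem 6.** *The model pair is built from the derivatives of order at most $p$ of the $f_i$ and $g_j$ at $x$, and from at most $N$ values of $f$. If $\omega(R)<1/4$, then for all $y\in B(x,R)$,*

$$\max\{|\varphi(y)-f(y)|,\ |\psi(y)-G(y)|\}\le(8m+1)\,\omega(R)\,\|y-x\|^p. \tag{7}$$

*Proof.* The count is Lemma 5, and the estimate for $\psi$ follows from (3). Write $\omega=\omega(R)$.

If $e(y,t)>\omega$, then (3) gives $t\ne f_i(y)$ for every $i$, so $t\neq f(y)$. Hence $t-f(y)$ has constant sign on each connected subset of $\{e>\omega\}$. A point of $X_a$ with $e>4\omega$ lies in such a subset together with $\zeta_a$. Consequently,

$$\text{if }e(y,t)>4\omega,\text{ then }\ \chi(y,t)=1\iff t<f(y). \tag{8}$$

Fix $y\ne x$ and put $w=\|y-x\|^p$. There is an index $k$ with $|f(y)-q_{(k)}|\le\omega w$. Suppose the $i$th gap $q_{(i)}-q_{(i-1)}$ exceeds $8\omega w$. Its midpoint $t$ is farther than $4\omega w$ from all the sorted values. Thus $e(y,t)>4\omega$, and $t<f(y)$ holds exactly when $t<q_{(k)}$, that is, when $i\le k$.

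By (8), this gap has the same coefficient in (6) as in

$$q_{(k)}=q_{(0)}+\sum_{i\le k}(q_{(i)}-q_{(i-1)}).$$

The other gaps have total length at most $8m\omega w$. So $|\varphi_0(y)-f(y)|\le(8m+1)\omega w$. The estimate passes to $\varphi$ because $f$ and $\|\cdot-x\|^p$ are continuous. □

**Remark 7.** By Hardt's triviality theorem [17], lying in one component of $\{e\ge s\}$ is a semialgebraic relation between $s$ and two points. Hence the sets $X_a$, the function $\varphi$, and all subproblems below are semialgebraic. Solving the subproblems requires no further evaluations.

Section 3 uses only (7) and lower semicontinuity. If $f$ is given by a known max–min formula in the $f_i$, one may take the same formula in the $q_i$ as $\varphi$ and omit the sampling.

## 3. Algorithm and Convergence Analysis

Without a constraint qualification, the model constraint must be relaxed by an amount comparable to the unknown model error. The algorithm therefore proposes a chain of balls with decreasing radii and tolerances. A second model, centered at the end of the chain, is accurate on all of these balls and determines how much of the chain can be trusted.

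Fix $\rho\ge0$ and $\kappa>0$. For a ball $B=B(z,r)$ put $\delta=\kappa r^p$. For a model pair $P=(\varphi,\psi)$ defined on $B$, set

$$\begin{aligned}
v_P(B,\gamma)&=\min\{\varphi(y)\mid y\in B,\ \psi(y)\le\gamma\}\qquad(\min\emptyset=+\infty),\\
A_P(B)&=\{y\in B\mid\psi(y)\le2\delta,\ \varphi(y)\le v_P(B,2\delta)+(3\rho+1)\delta\},\\
T_P(B)&=\{y\in B\mid\psi(y)\le3\delta,\ \varphi(y)\le v_P(B,\delta)+(3\rho+3)\delta\}.
\end{aligned}$$

Points are proposed from the compact set $A_P(B)$ and tested for membership in a set of the form $T_P(B)$.

**Algorithm 8** (decomposition method with certified radii).

*Step 0 (initialization).* Choose $x^{(0)}$ and $R_0>0$, and set $k=0$.

*Step 1 (model).* Build the model pair $P$ with center $x^{(k)}$ and radius $2R_k$. Put $z_0=x^{(k)}$, $\theta_k=R_k/(12R_0)$, and $r_j=2^{-j}R_k$ for $j\ge0$.

*Step 2 (chain).* For $j=0,1,\dots$, put $B_j=B(z_j,r_j)$. If

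$$A_P(B_j)=\emptyset\qquad\text{or}\qquad r_j\le\theta_k\|z_j-x^{(k)}\|, \tag{9}$$

set $\ell=j$ and go to Step 3. Otherwise let $z_{j+1}$ be a point of $A_P(B_j)$ nearest to $x^{(k)}$.

*Step 3 (test).* Build the model pair $P'$ with center $z_\ell$ and radius $3R_k$. Let $j^*$ be the largest $j\le\ell$ such that $z_{i+1}\in T_{P'}(B_i)$ for all $i<j$.

*Step 4 (update).* Set $x^{(k+1)}=z_\ell$ and $R_{k+1}=3r_{j^*}$. Increase $k$ by one and return to Step 1.

An iteration needs derivatives at one new point and at most $2N$ values of $f$. Step 2 makes no evaluations.

Call $P$ *accurate on* $B$ if $|\varphi-f|\le\delta/2$ and $|\psi-G|\le\delta/2$ on $B$.

**Lemma 9.** *Suppose Assumption 1 holds and $2^p(3\rho+4)\kappa\le c$. Let $B=B(z,r)\subset\Omega$ meet $S$. Let $P$ and $P'$, possibly equal, be accurate on $B$. Then:*

*(i) every $y\in T_P(B)$ satisfies $d(y)\le r/2$;*

*(ii) $\emptyset\ne A_P(B)\subset T_{P'}(B)$;*

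*(iii) if $f+\rho G\ge f^*$ on $B$, then $S\cap B\subset A_P(B)$.*

*Proof.* Each $\hat x\in S\cap B$ satisfies

$$\psi(\hat x)\le\delta/2,\qquad\varphi(\hat x)\le f^*+\delta/2. \tag{10}$$

(i) By (10), $v_P(B,\delta)\le f^*+\delta/2$. So $y\in T_P(B)$ has $f(y)\le f^*+(3\rho+4)\delta$ and $G(y)\le7\delta/2$. By (2),
$$c\,d(y)^p\le(3\rho+4)\kappa r^p\le c(r/2)^p.$$

(ii) Nonemptiness follows from (10) and lower semicontinuity. The pairs $P$ and $P'=(\varphi',\psi')$ differ by at most $\delta$ on $B$, so $v_P(B,2\delta)\le v_{P'}(B,\delta)+\delta$. For $y\in A_P(B)$ we obtain $\psi'(y)\le3\delta$ and

$$\varphi'(y)\le v_P(B,2\delta)+(3\rho+2)\delta\le v_{P'}(B,\delta)+(3\rho+3)\delta.$$

(iii) If $y\in B$ and $\psi(y)\le2\delta$, then $G(y)\le5\delta/2$, whence $\varphi(y)\ge f^*-5\rho\delta/2-\delta/2$. Together with (10), this gives $\varphi(\hat x)\le v_P(B,2\delta)+(3\rho+1)\delta$. □

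**Theorem 10.** *Suppose Assumption 1 holds, $d(x^{(0)})\le R_0$, $B(x^{(0)},5R_0)\subset\Omega$, and*

$$\kappa\le\min\Big\{1,\frac{c}{2^p(3\rho+4)}\Big\},\qquad \omega(3R_0)\le\frac{\kappa}{2\cdot12^p\,(8m+1)}. \tag{11}$$

*Put*

$$\varepsilon_k=\max\Big\{\Big(\frac{2(8m+1)\,\omega(3R_k)}{\kappa}\Big)^{1/p},\ \theta_k\Big\}.$$

*If Step 2 does not end in some iteration $k$, then $x^{(k)}\in S$. Otherwise $\varepsilon_k\le1/12$, $\varepsilon_k\to0$, the iterates converge to a point $x^*\in S$, and the following hold.*

*(i) For all $k$,*

$$d(x^{(k)})\le R_k,\qquad\|x^{(k)}-x^*\|\le4R_k,\qquad R_{k+1}\le6\varepsilon_kR_k.$$

*(ii) If $S\cap\Omega$ is a single point, or if $f+\rho G\ge f^*$ on $\Omega$, then for all $k$,*

$$d(x^{(k+1)})\le39\,\varepsilon_k\,d(x^{(k)}),\qquad\|x^{(k+1)}-x^*\|\le156\,\varepsilon_k\|x^{(k)}-x^*\|.$$

*(iii) If the $p$th derivatives are Lipschitz on $\Omega$, then $R_{k+1}=O(R_k^{1+1/p})$.*

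*Proof.* We show by induction that

$$d(x^{(k)})\le R_k\le2^{-k}R_0,\qquad\|x^{(k)}-x^{(0)}\|\le4R_0-4R_k. \tag{12}$$

This holds for $k=0$. Assume it for $k$ and write $x=x^{(k)}$. By (11), $\varepsilon_k\le1/12$ and $\omega(3R_k)<1/4$. Since $\|z_{j+1}-z_j\|\le r_j$,

$$B_i\subset B(z_j,2r_j)\qquad\text{for }i\ge j. \tag{13}$$

Thus all $B_j$ lie in the domain $B(x,2R_k)$ of $P$. If the chain ends, then also

$$B_j\subset B(z_\ell,3r_j)\qquad\text{for }j\le\ell, \tag{14}$$

so the $B_j$ lie in the domain of $P'$. By (12), both domains lie in $B(x^{(0)},5R_0)\subset\Omega$. Theorem 6 now shows that either pair, with center $x'$, is accurate on $B_j$ provided that

$$\varepsilon_k\|y-x'\|\le r_j\qquad\text{for all }y\in B_j. \tag{15}$$

*An endless chain.* If (9) never holds, then $\|z_j-x\|<r_j/\theta_k\to0$. Letting $i\to\infty$ in (13) gives $\|z_j-x\|\le2r_j$. So $B_j\subset B(x,3r_j)$, and $P$ is accurate on every $B_j$. Lemma 9(i) and (ii) give $d(z_j)\le r_j$ for all $j$, by induction on $j$. Hence $x\in S$. From now on suppose that the chain ends.

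*Validity of the new radius.* By (14) and (15), $P'$ is accurate on every $B_j$. Starting from $d(z_0)\le r_0$, Lemma 9(i) gives $d(z_j)\le r_j$ for all $j\le j^*$. By (13),

$$d(x^{(k+1)})\le d(z_{j^*})+2r_{j^*}\le R_{k+1}. \tag{16}$$

*Progress.* We claim that, for every $\Delta\ge0$,

$$B_j\subset B(x,\max\{3r_j,\Delta\})\ \text{ for all }j\le\ell\quad\Longrightarrow\quad R_{k+1}\le3\varepsilon_k\Delta. \tag{17}$$

Suppose the inclusions hold but $r_{j^*}>\varepsilon_k\Delta$. Then $\varepsilon_k\|y-x\|<r_{j^*}$ on $B_{j^*}$. Hence $P$ is accurate on $B_{j^*}$, and the second condition in (9) fails at $j^*$. The ball $B_{j^*}$ meets $S$, so Lemma 9(ii) gives $\emptyset\ne A_P(B_{j^*})\subset T_{P'}(B_{j^*})$. Therefore $z_{j^*+1}$ exists and passes the test. This contradicts the maximality of $j^*$ and proves (17).

(i) By (13), we may take $\Delta=2R_k$ in (17). This gives $R_{k+1}\le6\varepsilon_kR_k\le R_k/2$. Together with (16) and $\|x^{(k+1)}-x^{(k)}\|\le2R_k$, it proves (12) for $k+1$. Thus $R_k\to0$ and $\varepsilon_k\to0$. Summing the step lengths shows that the iterates converge to a point $x^*$ with $\|x^{(k)}-x^*\|\le4R_k$. Since $S$ is closed, $x^*\in S$.

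(ii) Let $\hat x\in S$ be nearest to $x$ and put $d_k=\|\hat x-x\|\le R_k$. Let $j_0$ be the largest $j\le\ell$ such that $j=0$ or $r_j\ge2d_k$. Then $d_k\le r_j$ for $j\le j_0$. We show that

$$\hat x\in B_j,\quad\text{and hence}\quad B_j\subset B(x,2r_j+d_k)\subset B(x,3r_j),\qquad\text{for }j\le j_0. \tag{18}$$

This is clear for $j=0$. Assume it for some $j<j_0$, so that $P$ is accurate on $B_j$.

If $S\cap\Omega$ is a single point, that point is $\hat x$. Lemma 9(i) and (ii) show that $B_{j+1}\subset\Omega$ meets $S$, so $\hat x\in B_{j+1}$.

If $f+\rho G\ge f^*$ on $\Omega$, then $\hat x\in A_P(B_j)$ by Lemma 9(iii). The choice of $z_{j+1}$ gives $\|z_{j+1}-x\|\le d_k$. Thus $\|z_{j+1}-\hat x\|\le2d_k\le r_{j+1}$. This proves (18).

If $j_0<j\le\ell$, then $r_{j_0}<4d_k$. By (13) and (18),

$$B_j\subset B(z_{j_0},2r_{j_0})\subset B(x,3r_{j_0}+d_k)\subset B(x,13d_k).$$

So (17) applies with $\Delta=13d_k$ and yields $R_{k+1}\le39\varepsilon_kd_k$. Both estimates now follow from (i) and $d_k\le\|x^{(k)}-x^*\|$.

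(iii) In this case $\varepsilon_k=O(R_k^{1/p})$, and (i) applies. □

**Remark 11.** (i) Let $\bar x$ be interior to $\Omega$. For small $\kappa$ and then small $R_0$, the hypotheses hold for every $x^{(0)}\in B(\bar x,R_0)$. By Proposition 2, Algorithm 8 therefore achieves the rate $\|x^{(k+1)}-\bar x\|=o(\|x^{(k)}-\bar x\|)$ of [1, Theorem 11] on every problem covered there, without using data at $\bar x$.

(ii) If the $p$th derivatives are Hölder continuous, then $\kappa=1/\log(1/R_0)$ satisfies (11) for all small $R_0$. No separate estimate of $c$ is then needed.

Because (11) is uniform over $\Omega$, a starting point can also be computed.

**Corollary 12.** *Suppose Assumption 1 and (11) hold. Let $Q$ balls $B(x_a,R_0)$ be given, with $B(x_a,6R_0)\subset\Omega$, whose union meets $S$. Then derivatives at their centers and at most $QN$ values of $f$ yield a point $x^{(0)}$ to which Theorem 10 applies. If the $p$th derivatives are Lipschitz on $\Omega$, a further $O(\log\log(1/\epsilon))$ iterations give a point within $\epsilon$ of $S$.*

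*Proof.* Build a model pair $P_a$ on each ball $B(x_a,R_0)$. It is accurate there by (7) and (11). With $\delta=\kappa R_0^p$, let $x^{(0)}$ attain the least of the values $v_{P_a}(B(x_a,R_0),\delta)$. By (10), this value is at most $f^*+\delta/2$. Hence $f(x^{(0)})\le f^*+\delta$ and $G(x^{(0)})\le3\delta/2$. Now (2) and (11) give $d(x^{(0)})\le R_0$, and clearly $B(x^{(0)},5R_0)\subset\Omega$. The last assertion follows from Theorem 10(iii). □

## 4. Illustrative Examples and a Lower Bound

Throughout this section $p=2$.

**Example 13.** Following [1, Section 4], write a second-order cone program as

$$\min\ \tfrac12x^TDx\quad\text{s.t.}\quad x_1^2+\dots+x_{n-1}^2-x_0^2\le0,\quad -x_0\le0.$$

Suppose $x^TDx>0$ at all nonzero feasible points; the matrix $D$ may be indefinite. The first constraint has zero gradient at the solution $0$, so the independence hypothesis of [1] fails. The function $H=\max\{f,G\}$ is positive on the unit sphere, and $H(tx)\ge t^2H(x)$ for $0\le t\le1$. Thus Assumption 1 holds on the unit ball, and the first case of Theorem 10(ii) applies.

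**Example 14.** Let $a(u)=u^6(2+\sin(1/u))$ and $a(0)=0$. In the variables $(u,v,w)\in\mathbb R^3$, minimize

$$f(u,v,w)=\min\{v^2+a(u),\ |v-u^3|\}\quad\text{s.t.}\quad w^2\le0.$$

The structure functions $v^2+a(u)$ and $\pm(v-u^3)$ have locally Lipschitz Hessians. The solution set is the curve $v=u^3$, $w=0$, and the constraint gradient vanishes at every feasible point.

The function $a$ has local minimizers $u_i\downarrow0$, and $a(u_i)<u_i^3$ for large $i$. Hence nonoptimal local minimizers $(u_i,0,0)$ accumulate at the solution $0$. In particular, no stationarity residual bounds the distance to $S$ near $0$.

Nevertheless, $f\ge\frac12(v-u^3)^2$ on the unit ball, so

$$d^2\le(v-u^3)^2+w^2\le3\max\{f,G\}.$$

Thus Assumption 1 holds with $c=1/3$. Since $f\ge0$, all three parts of Theorem 10 apply, even with $\rho=0$.

Our last family shows what any guarantee as uniform as Theorem 10 must cost.

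**Theorem 15.** *Let $R>0$ and let $M$ be a positive multiple of $3$. There is a family of unconstrained problems with quadratic structure functions, each having a unique minimizer in $B(0,R)$ and satisfying (2) on $\mathbb R^n$ with $c=1/2$, with the following property. A deterministic method that always returns a point at distance less than $R/(6\sqrt n)$ from the minimizer makes at least $M^n/3$ calls on some member, in each of these settings:*

*(i) the method knows a list of $2nM+1$ structure functions common to the family, and a call returns $f(y)$;*

*(ii) each member has its own $2n+1$ structure functions, and a call returns $f(y)$ and one structure function active at $y$, chosen by the oracle.*

*Proof.* Divide $[0,R/\sqrt n]^n$ into $M^n$ cubes of side $h=R/(M\sqrt n)$, and put $L=4MR\sqrt n$. For a cube $C$ with center $a$, define

$$f_C(y)=\|y\|^2-L\max\{0,\ h/2-\|y-a\|_\infty\}.$$

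This is a continuous selection of $\|y\|^2$ and the $2n$ functions $\|y\|^2-L(h/2\pm(y_i-a_i))$. Over all cubes, these make $2nM+1$ functions.

For $y\in C$, the inequality $L\ge2\|a\|_1$ gives

$$f_C(y)-f_C(a)=\|y-a\|^2+2\langle a,y-a\rangle+L\|y-a\|_\infty\ge\|y-a\|^2.$$

For $y\notin C$, the relation $Lh/2=2R^2\ge2\|a\|^2$ gives

$$f_C(y)-f_C(a)\ge\|y\|^2+\|a\|^2\ge\tfrac12\|y-a\|^2.$$

So $a$ is the unique minimizer, and (2) holds with $c=1/2$.

In setting (ii), let the oracle return $\|\cdot\|^2$ whenever this function is active. Suppose a method always makes fewer than $M^n/3$ calls, and answer its calls as if $f=\|\cdot\|^2$. Each of the two outer thirds of the large cube, in the first coordinate, contains $M^n/3$ small cubes. Each therefore contains a cube whose interior has not been queried. The answers are consistent with both corresponding objectives, so the method stops and returns the same point for both. Their minimizers are at least $R/(3\sqrt n)$ apart, which is a contradiction. □

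In this family $\omega\equiv0$, so Theorem 10 applies with $x^{(0)}=0$, $R_0=R$, $\rho=0$, and $\kappa=1/32$. For fixed $n$, Algorithm 8 reaches the stated accuracy with $O(m^{n+2})$ values of $f$. By part (i), with $m=2nM$, at least $\frac13(m/2n)^n$ values are necessary. The exponent of $m$ in the first bound of (4) is therefore within two of the best possible.

In part (ii), the quantities $n$, $m=2n$, $c$, and $\omega$ stay fixed while $M$ is arbitrary. Thus, with information on active pieces only, no deterministic method has an evaluation bound in terms of these quantities, however small $R$ is.
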